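# Bounding the Time of the Simplex Method by Its Solve-Vector Work

Claude

*Autonomous unpublished manuscript*

## Abstract

The pivot count is a poor guide to the time of a warm-started simplex solve. Parker et al. (2026) count instead the nonzeros of the vectors that the pivots compute, which bounds time from below. We ask whether such a count also bounds time from above, on every linear program. Classical implementations guarantee only a quadratic bound. Let $h$ be the largest number such that $h$ pivots each have at least $h$ nonzeros in their pivot row and column together. We introduce SketchPivot, which follows a dual simplex path of any length with $\tilde O(h)$ linear solves and no refactorization. Its time is $\tilde O(Z^{3/2})$, where $Z$ is the nonzero count plus the cost of one solve, and is nearly linear when $h$ is polylogarithmic. The number of solves is optimal up to logarithmic factors, and the exponent $3/2$ is optimal under the $k$-Cycle Hypothesis. For fixed $\varepsilon$, the upper bounds extend to steepest-edge pricing within a factor $1+\varepsilon$, without initial weights or the usual extra solve. Exact steepest edge admits no such extension: it can need nearly one solve per row when $h\le5$.

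## 1 Introduction

The simplex method owes much of its speed on large linear programs (LPs) to sparsity. A pivot needs one row and one column of the tableau, and on many LPs these vectors have only a handful of nonzeros (Hall & McKinnon, 2005). Two paths of the same length can therefore take very different times. This matters for learned warm starts, which are usually judged by the pivots they remove.

Parker et al. (2026) make the point precise. They define the *solve-vector work* $K$ of a dual steepest-edge (DSE) path as the total number of nonzeros in the results of its linear solves. They show that overlap with the optimal basis and pivot count together do not determine $K$. The measure depends only on the path, and every implementation that forms these vectors must pay it. On their chain LP it is also attained, up to setup and logarithmic terms, because every basis on the paths is bidiagonal.

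We ask what happens on other LPs. **If the vectors along a path are sparse, can the path be followed quickly?** A sparse result need not come from a cheap solve. The factors of the basis may fill in, large intermediate vectors may cancel, and the updates that accumulate between refactorizations must be traversed. The classical guarantees are quadratic in the nonzero count.

We show that the worst-case gap between the count and the time is governed by the *$h$-index* of the path. It is the largest $h$ such that at least $h$ pivots have at least $h$ nonzeros each. Table 1 summarizes the results.

| Rule | Resource | Classical | This paper | Lower bound |
|---|---|---|---|---|
| local, such as Devex | solves | $O(\min\{N,n\})$ | $\tilde O(h)$ | $\Omega(h/\log h)$ |
| local | time | $O(Z^2)$ | $\tilde O(Z^{3/2})$ | $Z^{3/2-o(1)}$ † |
| local, all-slack start | time | $O(Z^2)$ | $\tilde O(Z^{1.44})$ | – |
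| DSE within $1+\varepsilon$ | solves | $O(m+N)$ | $\tilde O(h+\varepsilon^{-2})$ | – |
| exact DSE, $h\le5$ | solves | $O(m+N)$ | – | $\Omega(m/\log m)$ |
| exact DSE, $h\le5$ | time | $O(Z^2)$ | – | $Z^{2-o(1)}$ † |

*Table 1: The cost of following $N$ pivots on an LP with $m$ rows and $n$ columns. Terms are defined in §3. † Under the $k$-Cycle Hypothesis.*

**Contributions.**

- **Output-sensitive pivots.** We follow a simplex path exactly with $\tilde O(h)$ solves, all with the starting basis. Most pivot rows and columns are decoded from short linear sketches (§3.1, §4.1).
- **Pricing.** We obtain $(1+\varepsilon)$-approximate steepest edge at the cost of Devex, up to a factor $\tilde O(\varepsilon^{-2})$, from any dual-feasible start (§3.2, §4.2).
- **Lower bounds.** The factor $h$ and the approximation are both necessary. This is unconditional for the number of solves, and follows from a reduction for running time (§3.3).

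## 2 Related work

**The cost of a pivot.** The product form of the inverse (Dantzig & Orchard-Hays, 1954) pays for all earlier pivot columns in each solve. Gilbert & Peierls (1988) and Hall & McKinnon (2005) reduce a sparse solve to about the arithmetic it performs on the factors, which can far exceed the size of its result. Dynamic matrix inversion gives $O(n^{1.529})$ time per pivot (Sankowski, 2004; van den Brand, 2021). Bounds of that kind are superlinear in the dimension even for a pivot with two nonzeros. We know of no earlier bound that is subquadratic in $Z$ on every LP.

**Output-sensitive linear algebra.** Sparse recovery has been used to compute matrix products and inverses with few nonzeros (Pagh, 2013; Roche, 2018; Abboud et al., 2024). These problems are static, whereas each simplex query depends on the previous answers. We use a standard hashing scheme; Fischer & Nakos (2025) give much stronger ones. Eppstein & Spiro (2012) use the $h$-index of a degree sequence to separate heavy from light vertices in dynamic graphs.

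**Edge weights and adaptive sketches.** Exact DSE costs an extra solve per pivot (Forrest & Goldfarb, 1992). Devex avoids it, with no guarantee on the accuracy of its weights (Harris, 1973). Estimating many norms from a few solves goes back at least to Spielman & Srivastava (2011). The closest analog of our pricing results is Fahrbach et al. (2018), who show that minimum-degree orderings can be sketched approximately and are conditionally hard to compute exactly. The rejection step with which we hide the sketch is a known device. It appears, for example, in a recent LP solver (arXiv:2612.24403, Appendix A).

## 3 Work bounds time up to the $h$-index

We consider an LP $\min\{c^\top x: Ax=b,\ x\ge0\}$ that has an optimum, where $A\in\mathbb R^{m\times n}$ has rank $m$. The dual simplex method starts from a dual-feasible, nonoptimal basis $B_0$. A pivot at basis $B$, with leaving row $p$ and entering column $a_q$, involves the vectors
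$$\rho=B^{-\top}e_p,\qquad r=A^\top\rho,\qquad \alpha=B^{-1}a_q .$$
Write $|x|$ for the number of nonzeros of a vector $x$. The *size* of pivot $t$ is $w_t=|\alpha^t|+|r^t|$, and the *work* of the path is $W=\sum_t w_t$. Its *$h$-index* is
$$h=\max\{j:\ \text{at least } j \text{ pivots have size at least } j\}\ \le\ \min\{N,\ \max_t w_t,\ \sqrt W\}.$$

DSE picks the row maximizing $\delta_i^2/\gamma_i$, where $\delta_i$ is the infeasibility of row $i$ and $\gamma_i=\|B^{-\top}e_i\|_2^2$. To update these weights it also forms $\tau=B^{-1}\rho$. The measure of Parker et al. is $K=\sum_t(|\rho^t|+|\alpha^t|+|\tau^t|)$. When the rows of $A$ have $O(1)$ nonzeros, $W=O(K)$.

A *solve* is a product of $B^{-1}[A\ \ I]$ or its transpose with a vector. Let $S\ge n+\operatorname{nnz}(A)$ bound the cost of a solve with $B_0$, and put $Z=S+W$. For a triangular start, such as any output of the crash of Parker et al., $S=O(n+\operatorname{nnz}(A))$. For other starts we assume that a factorization is given.

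Exact arithmetic and random draws have unit cost. We fix an iteration limit $\bar N$ and let $L=\lceil C\ln(n\bar N)\rceil$ for a large constant $C$. The notation $\tilde O$ hides powers of $L$ and $\log(1/\varepsilon)$. *With high probability* means with failure probability $(n\bar N)^{-\Omega(C)}$.

### 3.1 A path needs only $\tilde O(h)$ solves

A deterministic pivot rule is *local* if it makes all its choices in total time $\tilde O(n+W)$ when handed the basic values, the reduced costs and each pivot row and column. Largest infeasibility, Bland's rule and Devex are local. Each keeps a heap whose keys change only on the support of $\alpha$, and a Devex reset need only touch what has changed since the previous reset.

**Theorem 1 (Output-sensitive simplex).** For every LP, start and local rule, SketchPivot follows the rule's path with high probability. It uses $\tilde O(h)$ solves, all with $B_0$, and total time
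$$\tilde O\Big(hS+\sum_t w_t\min\{|\alpha^t|,\,|r^t|,\,h\}\Big)\ \le\ \tilde O(hZ)\ \le\ \tilde O(Z^{3/2}).$$
It does not need to know $h$ or $W$.

The product form guarantees $O(NZ)$, and an explicit sparse tableau guarantees $\tilde O(nS+\sum_t|\alpha^t||r^t|)$. Up to logarithmic factors, Theorem 1 is never worse than either. If all but polylogarithmically many pivots have polylogarithmic size, the time is nearly linear in $Z$. This holds however much the later bases would fill in, because none of them is factorized.

**Corollary 1 (An upper bound in terms of $K$).** Suppose the rows of $A$ have $O(1)$ nonzeros and the initial weights are given. Then the exact DSE path can be followed, with high probability, in time $\tilde O((S+K)\sqrt K)$.

From a cold start the initial tableau is explicit, and the exponent can be lowered. Let $\omega<2.38$ be such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

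**Theorem 2 (Cold starts).** If $B_0=I$, the path of a local rule can be followed, with high probability, in time $\tilde O(Z^{1+2/(7-\omega)})\le\tilde O(Z^{1.44})$.

### 3.2 Steepest edge needs neither $\tau$ nor initial weights

In all statements about DSE we add $|\rho^t|$ to $w_t$. This changes $w_t$ by at most a factor of two if $A$ contains slack columns. We never add $|\tau^t|$.

**Theorem 3 (Approximate steepest edge).** For every $\varepsilon\in(0,1]$ there is a randomized dual simplex method with the following guarantees, which hold with high probability.

- Every leaving row $p$ satisfies $\delta_p^2/\gamma_p\ge(1+\varepsilon)^{-1}\max_i\delta_i^2/\gamma_i$.
- The method uses $\tilde O(h+\varepsilon^{-2})$ solves and time $\tilde O((h+\varepsilon^{-2})Z)$, where $h$ and $Z$ refer to the path it takes.

The pricing scheme also fits into a conventional solver. There it needs $\tilde O(\varepsilon^{-2})$ solves at the start, in place of the $m$ solves for exact initial weights. Each pivot then takes one solve for $\alpha$, at most $1.02$ solves for $\rho$ on average, and $\tilde O(\varepsilon^{-2}|\alpha|)$ further pricing operations.

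### 3.3 The $h$-index and the approximation are necessary

Call an implementation *solve-based* if it receives the initial basic values, reduced costs and DSE weights, and otherwise learns about the LP only through solves. It may solve with any basis it has visited, and all other computation is free. On every LP it must output the correct pivots with probability at least $2/3$. The methods of Theorems 1 and 3 access the LP in this way.

**Theorem 4 (Solves).** In the worst case, a solve-based implementation needs

- (a) $\Omega(h/\log h)$ solves, whatever its pivot rule;
- (b) $\Omega(m/\log m)$ solves for exact DSE, on paths with $h\le5$ and $W=O(m)$.

For running time we reduce from finding a directed $k$-cycle in a graph with $E$ arcs. The $k$-Cycle Hypothesis (Ancona et al., 2019) says that no single $\varepsilon>0$ allows time $O(E^{2-\varepsilon})$ for every fixed $k$. A related hypothesis was recently refuted (Fischer, 2026), so we state the result as an implication.

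**Theorem 5 (Time).** Let $0<\varepsilon<1/2$. Suppose that, from triangular starts, either

- (a) the path of some pivot rule can always be followed in time $O(Z^{3/2-\varepsilon})$; or
- (b) exact DSE can be followed in time $O(m^{2-\varepsilon})$ whenever the initial weights are given, $h\le5$, $W=O(m)$, and each row of $A$ has at most five nonzeros.

Then for every fixed $k$, directed $k$-cycles can be detected in randomized time $\tilde O(E^{2-\varepsilon})$ in the same machine model.

Under the hypothesis, Theorems 2 and 5(a) separate warm from cold starts. The worst-case exponent is $3/2$ after a triangular crash and at most $1.44$ from the all-slack basis.

## 4 SketchPivot: decoded vectors, verified weights

### 4.1 Rows and columns

A vector with at most $\theta$ nonzeros can be recovered from $\tilde O(\theta)$ random linear measurements $\Phi_\theta$. We store these measurements for every column of the tableau $X=B^{-1}A$, at the levels $\theta=1,2,4,\dots,\theta_{\max}$. One solve gives one measurement of all columns at once. A pivot changes the tableau by
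$$X\leftarrow X-u\,r^\top,\qquad u=(\alpha-e_p)/\alpha_p, \tag{1}$$
so only the columns in the support of $r$ need new measurements.

A column that is too dense to decode is *pinned*: we compute it with one solve and store it explicitly from then on. When too many columns have been pinned, we add a level. The two expenses balance at the $h$-index. A second copy of the structure, for $X^\top$, supplies the pivot rows.

> **Algorithm 1: Return column $j$** (initially $\theta_{\max}=1$)
>
> 1. If $j$ is pinned, return its stored copy.
> 2. For $\theta=1,2,4,\dots,\theta_{\max}$, try to decode $\Phi_\theta Xe_j$. Return the first success.
> 3. Pin $j$: compute its initial value with one solve and replay the logged updates that touch it.
> 4. If $\theta_{\max}$ columns have been pinned at the current value of $\theta_{\max}$, double it. Build the new level from the initial matrix and replay the log on it.
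> 5. Return column $j$.

### 4.2 Pricing

Let $G$ be an $m\times s$ standard Gaussian matrix. We maintain $Y=B^{-1}G$ as $s$ additional right-hand sides and estimate $\gamma_i$ by $\hat\gamma_i=\|Y^\top e_i\|_2^2/s$.

Pivoting on the best estimated score does not work. It favors rows whose weights are underestimated, and each pivot passes this bias on to other rows. On a chain LP with duplicated rows, the estimates then lose all constant-factor accuracy unless $s=\Omega(m)$ (Appendix B.3).

We therefore use the estimates only to propose a row. Set
$$\beta=\lceil 2L/\varepsilon\rceil,\qquad \eta=1/(200\beta),\qquad s=\lceil 8L/\eta^2\rceil .$$

> **Algorithm 2: Choose the leaving row**
>
> 1. Propose an infeasible row $i$ with probability proportional to $(\delta_i^2/\hat\gamma_i)^\beta$.
> 2. Obtain $\rho=B^{-\top}e_i$ and the exact weight $\gamma_i=\|\rho\|_2^2$.
> 3. Accept with probability $\min\{1,\ (\hat\gamma_i/((1+\eta)\gamma_i))^\beta\}$. Otherwise go to step 1.

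While the estimates are accurate, they cancel from the distribution of the accepted row. The path then carries no information about $G$. An accepted row needs $\rho$ anyway, so only the rare rejections add solves.

## 5 Limitations and conclusion

**Limitations.**

- **Arithmetic.** Decoding relies on exact zero tests. We do not analyze rounding errors or bit growth.
- **Constants.** We report no experiments. The sketch width $s=O(L^3/\varepsilon^2)$ is too large to use as stated.
- **Scope of the upper bounds.** They cover the standard ratio test, without bound flipping. They do not bound the number of pivots, which may differ between approximate and exact DSE.
- **Scope of the lower bounds.** They concern following a path, not solving the LP by other means. Theorem 4 restricts access to $A$. The instances of Theorem 5(a) can have dense $\rho$, so we do not claim that Corollary 1 is tight. Nor do we claim this for Theorem 2.

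**Conclusion.** The nonzeros of the pivot rows and columns bound the time of a simplex path on every LP, up to the cost of one solve and a factor $\tilde O(h)$. Steepest-edge pricing obeys the same bound if it is relaxed by any fixed factor $1+\varepsilon$.

## A Proofs of Theorems 1 and 2 and Corollary 1

### A.1 Sparse recovery

We include a proof of the following standard fact.

**Lemma 1.** For $d\le2n$ and every integer $\theta\ge1$, there is a random matrix $\Phi_\theta$ with $d$ columns, $O(\theta L)$ rows and $O(L)$ nonzeros per column, and a decoder that runs in time $\tilde O(\theta)$. For each fixed $x\in\mathbb R^d$, the following holds with probability at least $1-(d+1)e^{-L/4}$. Given $\Phi_\theta x$, the decoder returns either $x$ or "fail", and it returns $x$ if $|x|\le\theta$.

*Proof.* Draw $L$ independent random maps from $[d]$ to $8\theta$ buckets. For each bucket of each map, measure $\sum x_i$ and $\sum i\,x_i$ over the bucket. Add $L$ independent, uniformly random $0/1$ rows as checks.

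The decoder calls $i\in[d]$ a candidate if it equals the ratio of the second sum to the first in some bucket. It assigns each candidate the median of the first sums of its $L$ buckets, and assigns zero elsewhere. It returns this vector if it passes all checks. The vector is independent of the check rows, so a wrong one passes with probability at most $2^{-L}$.

Let $|x|\le\theta$. Under one map, a given index shares its bucket with a different index of the support with probability at most $1/8$. By Hoeffding's inequality, except with probability $de^{-L/4}$, every index avoids this under more than half of the maps. Then every index of the support is a candidate, and every candidate receives its true value. ∎

### A.2 Columns under rank-one updates

**Lemma 2.** Let $X$ have at most $2n$ rows and columns, and let its initial value $X_0$ be accessible through products with $X_0$ and $X_0^\top$. Fix a sequence of $\tilde O(\bar N)$ column queries and updates $X\leftarrow X-uv^\top$, presented online. Let $h'\ge1$ bound the $h$-index of the nonzero counts of the answers. With high probability, Algorithm 1 answers every query correctly, using $\tilde O(h')$ products and further time
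$$\tilde O\Big(h'n+\sum_{\text{answers }x}(1+|x|)+\sum_{\text{updates}}(|u|+|v|)\min\{|u|,|v|,h'\}\Big).$$

*Proof.* We discard updates with $u=0$ or $v=0$. Every other update is logged and indexed under each column in the support of $v$. At each level we form $\Phi_\theta u$ in time $\tilde O(|u|)$. This vector has $\tilde O(\min\{|u|,\theta\})$ nonzeros. For each $j$ in the support of $v$, we subtract $v_j\Phi_\theta u$ from the measurements of column $j$. If $j$ is pinned, we also subtract $v_ju$ from its copy, whose nonzeros are kept in a search tree.

By a union bound, the conclusion of Lemma 1 holds for every queried column at every level. All answers are then correct. The loop in step 2 ends at the latest at the first level $\theta\ge|x|$, so it costs $\tilde O(1+|x|)$.

A column is pinned only if it has more than $\theta_{\max}$ nonzeros. When $\theta_{\max}$ is about to double, $\theta_{\max}$ answers have therefore exceeded $\theta_{\max}$ in size, and so $\theta_{\max}\le h'$. It follows that $\theta_{\max}\le2h'$ throughout, and that at most $1+2+4+\dots+\theta_{\max}\le4h'$ columns are pinned. A level needs $O(\theta L)$ products to initialize, and a pinned column needs one. This gives $\tilde O(h')$ products and $\tilde O(h'n)$ further time.

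Each update is applied once to each level and once to each pinned column that it touches, either on arrival or in a replay. Its total cost is
$$\tilde O\big(|u|+|v|\min\{|u|,h'\}+|u|\min\{|v|,h'\}\big),$$
which is within the stated bound. ∎

**Proof of Theorem 1.** Two solves give the initial basic values and reduced costs. Apply Lemma 2 to $B^{-1}A$ and to its transpose, with the updates (1). Each pivot queries row $p$, performs the ratio test and queries column $q$. It then updates the basic values and reduced costs in time $O(w_t)$.

The rule is deterministic, so the sequence of operations under correct answers is fixed in advance. The actual run agrees with it until the first wrong answer, and with high probability there is none. Since $|u|\le|\alpha|$ and both answers have size at most $w_t$, we may take $h'=h$. ∎

**Proof of Corollary 1.** Let $\Gamma=B^{-1}B^{-\top}$, so that $\tau=\Gamma e_p$ and $\gamma_i=\Gamma_{ii}$. A pivot replaces $B^{-1}$ by $(I-ue_p^\top)B^{-1}$. Hence
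$$\Gamma\leftarrow\Gamma-u\tau^\top-\tau u^\top+\tau_p\,uu^\top .$$
Apply Lemma 2 to $\Gamma$ as well. A product with its initial value costs two solves. The weights change only on the support of $u$, by the displayed formula, so a heap maintains the scores. All answers and update vectors together have $O(K)$ nonzeros, which gives $h'=O(\sqrt K)$. ∎

### A.3 Cold starts

**Proof of Theorem 2.** We describe the column structure, since rows are symmetric. By restarting with doubled guesses, we may assume that $Z$ is known. Put
$$\Delta=\lceil Z^{2/(7-\omega)}\rceil,\qquad H=\lceil Z/\Delta\rceil,$$
so that $\Delta=O(H)$. Use all levels up to the first power of two that is at least $H$, and pin nothing. Store the measurements sparsely. As $X_0=A$ is explicit, they are initialized in time $\tilde O(Z)$.

*Dense answers.* A column on which every level fails has more than $H$ nonzeros, so this happens at most $\Delta$ times. Each time we compute the column from $A$ and the log in time $O(Z)$.

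*Small updates.* An update with $\min\{|u|,|v|\}\le\Delta$ is applied at once, in time $\tilde O(|u||v|)$. These cost $\tilde O(\Delta Z)$ in total.

*Large updates.* There are at most $H$ other updates. For each we store its sketches $\Phi_\theta u$ and put it on a pending list for every column that it touches. The first $\Delta$ large updates that touch a column stay on its list forever. At most $H$ columns are touched by more than $\Delta$ large updates.

After every $\Delta$ large updates, we apply and remove all pending entries except the permanent ones. This is one product of an $\tilde O(H)\times\Delta$ matrix of sketches with a $\Delta\times H$ matrix of coefficients. It costs $\tilde O((H/\Delta)^2\Delta^\omega)$. There are at most $H/\Delta$ batches, so their total cost is
$$\tilde O(H^3\Delta^{\omega-3})=\tilde O(Z^3\Delta^{\omega-6})=\tilde O(\Delta Z).$$

*Queries.* A list never has more than $2\Delta$ entries. The current measurements of a column at level $\theta$ can thus be assembled in time $\tilde O(\Delta\theta)$. Decoding all queries costs $\tilde O(\Delta W)$.

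Every term is $\tilde O(\Delta Z)$, and correctness follows as in Theorem 1. ∎

## B Proof of Theorem 3

Fix a deterministic rule for ties in the ratio test. We first assume that all rows and columns are obtained exactly.

### B.1 The estimates stay accurate

Call $G$ *accurate* at a basis if $1-\eta\le\hat\gamma_i/\gamma_i\le1+\eta$ for every row $i$. At a fixed basis, $s\hat\gamma_i/\gamma_i$ is chi-squared with $s$ degrees of freedom. By the standard tail bound, $G$ is inaccurate there with probability at most $2me^{-s\eta^2/8}\le2me^{-L}$.

Fix $G$ and a basis at which it is accurate. The minimum in step 3 of Algorithm 2 is then attained by its second term. Multiplying the proposal and acceptance probabilities shows that the accepted row has distribution
$$\pi_i=\frac{(\delta_i^2/\gamma_i)^\beta}{\sum_j(\delta_j^2/\gamma_j)^\beta},$$
which does not involve $G$. Every proposal is accepted with probability at least
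$$\Big(\frac{1-\eta}{1+\eta}\Big)^\beta\ge1-2\eta\beta=0.99 .$$

For a sequence $P$ of $t$ pivots, let $\pi(P)$ be its probability when every row is drawn from $\pi$. If $G$ is accurate at all bases of $P$ before the last, then conditionally on $G$ the algorithm follows $P$ with probability exactly $\pi(P)$. The probability that the first inaccurate basis occurs after $t$ pivots is therefore at most
$$\sum_P\pi(P)\Pr_G[G\text{ is inaccurate at the last basis of }P]\le2me^{-L}.$$

Under $\pi$, the rows with score below $(1+\varepsilon)^{-1}$ times the maximum have total probability at most $m(1+\varepsilon)^{-\beta}\le me^{-L}$. A union bound over $t\le\bar N$ proves the first claim.

### B.2 Cost

Computing $Y$ initially takes $s$ solves. A pivot changes $Y$ to $(I-ue_p^\top)Y$. Updating $Y$, the estimates and a binary tree of proposal weights therefore costs $\tilde O(s|\alpha|)$. These steps cost $\tilde O(\varepsilon^{-2}Z)$ in total.

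It remains to pay for rejected rows. The size of a proposal is the number of nonzeros in its row of $B^{-1}[A\ \ I]$. For each $j\le2n$, consider the subsequence of proposals of size at least $j$ that are made before the first inaccurate basis. Given the past, each is accepted with probability at least $0.99$, and at most $\bar N$ are accepted. Except with probability $2n(\bar N+1)100^{-L}$, none of these subsequences has $L$ consecutive rejections. Then for every $j$,
$$\#\{\text{proposals of size}\ge j\}\le L\,\big(1+\#\{t:w_t\ge j\}\big).$$

Summing over $j\le 2n$ bounds the total size of the proposals by $L(2n+W)$. Taking $j=h+1$ bounds their $h$-index by $L(h+1)$.

Now obtain rows and columns from Lemma 2, applied to $B^{-1}[A\ \ I]$ and its transpose with independent randomness. Conditionally on $G$ and the coins of Algorithm 2, the sequence of operations under correct answers is fixed. The lemma gives $\tilde O(h)$ solves and time $\tilde O(hZ)$. ∎

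### B.3 Why the rejection step is needed

The following LP carries out an attack like that of Ben-Eliezer et al. (2020) on norm sketches:
$$\min\sum_{i=1}^d u_i\quad\text{subject to}\quad v_{i,\sigma}-u_i+u_{i-1}=0\ \ (i\le d,\ \sigma\in\{1,2\}),\qquad u,v\ge0,$$
where $u_0=1$ is a constant. Start with $v$ basic, and always pivot on the best estimated score.

At step $i$, exactly the rows $(i,1)$ and $(i,2)$ are infeasible, each by $1$. Whichever row $(i,\sigma_i)$ leaves, $u_i$ enters. The two rows of $B^{-1}$ are $e_{i,\sigma}+\sum_{l<i}e_{l,\sigma_l}$, so both weights equal $i$.

Let $X_i\in\mathbb R^s$ be the sketch of the chosen row, with $X_0=0$. It is the shorter of $X_{i-1}+g_1$ and $X_{i-1}+g_2$, for fresh Gaussian vectors $g_1,g_2$. Compare this with choosing the $g_\sigma$ that has the smaller inner product with $X_{i-1}$. The minimum of two standard normal variables has mean $-1/\sqrt\pi$ and second moment $1$, so
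$$\mathbb E\|X_i\|^2\le\mathbb E\|X_{i-1}\|^2-\tfrac2{\sqrt\pi}\,\mathbb E\|X_{i-1}\|+s .$$
Summing gives $\sum_{i<d}\mathbb E\|X_i\|\le sd$. The estimated length $\|X_i\|/\sqrt s$ thus averages $O(\sqrt s)$ along the path, while the true length averages $\Theta(\sqrt d)$.

## C Proofs of Theorems 4 and 5

We build two LPs whose paths test the diagonal of a matrix. We then show that this test is expensive.

### C.1 A path that scans a diagonal

Let $\lambda,\Lambda>0$. Let $M$ be a $d\times d$ matrix whose off-diagonal entries are at most $\Lambda$ and whose diagonal entries differ from $\lambda$. Put $R=M+\Lambda I$. The variables $u,v\in\mathbb R^{2d}$ and $z\in\mathbb R^d$ are nonnegative. With the abbreviations
$$g_0=1,\qquad g_{2i-1}=u_{2i-1}+(Rz)_i,\qquad g_{2i}=u_{2i}-(Rz)_i,$$
the LP is
$$\min\ \sum_lu_l+(\Lambda+\lambda)\sum_jz_j\quad\text{subject to}\quad v_l=g_l-g_{l-1}\quad(1\le l\le2d). \tag{2}$$
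The start with $v$ basic is dual feasible. The *plain path* is the one on which $u_l$ replaces $v_l$ for $l=1,\dots,2d$ in turn.

**Lemma 3.** Under every pivot rule, the dual simplex method takes the plain path if and only if $\max_iM_{ii}<\lambda$. The plain path has $d\le h\le2d$ and $W=O(d^2)$.

*Proof.* Suppose the first $l-1$ plain pivots have been made, and let $i=\lceil l/2\rceil$. The basic solution has $g_{l'}=1$ for $l'<l$ and $g_{l'}=0$ otherwise. The only infeasible row is
$$v_l=-1-\sum_{l'<l}v_{l'}+u_l\pm(Rz)_i,$$
with the plus sign for odd $l$. The variable $u_l$ has reduced cost $1$, and so ratio $1$. When we eliminate $u_1,\dots,u_{l-1}$ from the objective, the terms in $Rz$ cancel in consecutive pairs.

- If $l=2i-1$, then $z_j$ has reduced cost $\Lambda+\lambda$ and coefficient $R_{ij}$. It beats $u_l$ exactly when $R_{ij}>\Lambda+\lambda$, that is, when $j=i$ and $M_{ii}>\lambda$. No tie with $u_l$ occurs.
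- If $l=2i$, then $z_j$ has reduced cost $\Lambda+\lambda-R_{ij}$ and coefficient $-R_{ij}$. If it is eligible, its ratio exceeds $1$, so $u_l$ enters.

This proves the equivalence. At plain pivot $l$ we have $|\alpha|\le2$ and $l+1\le|r|\le3d+1$, which gives the counts. ∎

### C.2 A path that finds the largest diagonal entry

Let $U_1,\dots,U_D$ be orthogonal $d\times d$ matrices, with $D\ge2$, and let $U=U_D\cdots U_1$. Fix a nonempty set $\mathcal I\subseteq[d]$ and a map $o:\mathcal I\to[d]$, and put $\mu_i=U_{o(i),i}$. The variables $u,v,y^0,\dots,y^D\in\mathbb R^d$, $z\in\mathbb R^{\mathcal I}$ and $f\in\mathbb R$ are nonnegative. We minimize $2\sum_ju_j+f$ subject to
$$
\begin{aligned}
v-u&=-\mathbf 1,\\
y^0-v+u&=\mathbf 1,\\
y^\ell-U_\ell\,y^{\ell-1}&=0 &&(1\le\ell\le D),\\
z_i-y^D_{o(i)}-u_i-f&=-2 &&(i\in\mathcal I).
\end{aligned}\tag{3}
$$
The start with $v,y,z$ basic is triangular and dual feasible.

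**Lemma 4.** The initial DSE weights are $1$ for $v_j$, $\ell+2$ for $y^\ell_j$ and $D+3$ for $z_i$. Exact DSE takes $d+1$ pivots, with $h\le5$ and $W=O(m)$. Its last leaving variable is a $z_i$ that maximizes $\mu_i$.

*Proof.* A row of $B^{-1}$ is the gradient of a basic variable with respect to the right-hand side. Consider any basis obtained from the start by replacing some of the $v_j$ by the corresponding $u_j$. At such a basis $y=0$.

For a general right-hand side, $y^0$ is the sum of its first two blocks. By orthogonality, the gradient of $y^\ell_j$ consists of $\ell+2$ blocks of unit length. A basic $v_j$ has value $-1$, weight $1$ and score $1$.

While $v_i$ is basic, $z_i$ has value $-2$ and weight $D+3$, so its score is at most $4/5$. Once $u_i$ is basic, $z_i$ has value $-1$. The first block of its gradient is then $U^\top e_{o(i)}-e_i$, of squared length $2-2\mu_i$. Its score becomes
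$$\frac1{D+4-2\mu_i}<1 .$$

DSE therefore removes all the $v_j$ first. In each of these pivots the only eligible entering variable is $u_j$, and $|\alpha|\le2$, $|r|=2$ and $|\rho|=1$.

DSE then selects a $z_i$ with the largest $\mu_i$. Its row reads $z_i=-1+v_i+f$, and the reduced costs of $v_i$ and $f$ are $2$ and $1$. So $f$ enters with value $1$, which makes every row feasible. This last pivot has size $O(m)$. ∎

### C.3 Testing a diagonal needs many products

The next lemma uses rotation invariance, as is standard for matrix-vector lower bounds (for example, Braverman et al., 2020).

**Lemma 5.** Let $\lambda=2\sqrt{\ln d/d}$. Suppose an algorithm accesses an orthogonal $d\times d$ matrix $U$ through products with $U$ and $U^\top$. If for almost every $U$ it decides whether $\max_iU_{ii}>\lambda$ with probability at least $2/3$, then it needs $\Omega(d/\log d)$ products.

*Proof.* Let $d$ be large and let $U$ be uniformly distributed. We show that a deterministic algorithm with at most $d/4$ products has error probability $\epsilon\ge d^{-66}$. The lemma follows, because a majority of $O(\log d)$ runs would have smaller error.

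Let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^{d'}$. For $d'=d$, the spherical cap bound gives $\Pr[\xi>\lambda]\le e^{-d\lambda^2/2}=d^{-2}$. For $3\le d'\le d$, the density of $\xi$ is a constant of at least $1/2$ times $(1-x^2)^{(d'-3)/2}$. Integrating over $[3\lambda,4\lambda]$ gives
$$\Pr[\xi>3\lambda]\ge\tfrac\lambda2(1-16\lambda^2)^{d/2}\ge\tfrac\lambda2d^{-64}\ge d^{-65}.$$

Each product reveals a pair $(x,Ux)$. At the end, $U$ is known on a subspace $V$ of dimension at most $d/4$. By invariance and induction on the queries, conditionally on the transcript $U$ is a uniform isometry from $V^\perp$ to $(UV)^\perp$.

Let $P$ and $Q$ be the orthogonal projectors onto $V$ and $UV$. Their traces sum to at most $d/2$, so the transcript determines an index $i$ with $P_{ii}+Q_{ii}\le1/2$. Conditionally on the transcript,
$$U_{ii}=\bar u+\kappa\,\xi,\qquad \bar u=e_i^\top UPe_i,\qquad \kappa^2=(1-P_{ii})(1-Q_{ii})\ge\tfrac12,$$
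where $\bar u$ is known and $\xi$ is as above with $d'=d-\dim V$.

By the symmetry of $\xi$,
$$\Pr[\bar u<-\lambda]\le2\Pr[\min_jU_{jj}<-\lambda]\le2/d .$$
The algorithm answers "no" with probability at least $1-1/d-\epsilon$. If it does so and $\bar u\ge-\lambda$, it is wrong whenever $\xi>3\lambda$. Hence $\epsilon\ge(1-3/d-\epsilon)d^{-65}$, and so $\epsilon\ge d^{-66}$. ∎

**Proof of Theorem 4.** (a) Use (2) with $M=U$, $\Lambda=1$ and $\lambda$ from Lemma 5. The initial data do not depend on $U$. A solve with a basis of the plain path needs one product with $U$ or $U^\top$. Simulate the implementation, allowing it the number of solves that it needs on plain paths. Answer "no" exactly when it outputs the plain path within this allowance. By Lemma 3, this decides the problem of Lemma 5, and $h=\Theta(d)$.

(b) Use (3) with $D=2$, $U_1=U$, $U_2=I$, $\mathcal I=[d]$ and $o(i)=i$, so that $m=5d$. By Lemma 4, the initial data do not depend on $U$. A solve with any basis before the last needs at most two products, one for the pass over $A$ and one for the substitution. The last leaving row identifies a largest diagonal entry, and one more product reads it. Lemma 5 applies. ∎

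### C.4 From cycles to diagonals

**Proof of Theorem 5.** Delete isolated vertices and apply color-coding (Alon et al., 1995). That is, color the vertices at random with the residues modulo $k$, and keep only the arcs that increase the color by one. Split each vertex $i$ of color $0$ into a source $i^+$ and a sink $i^-$.

The result is acyclic. Every path from $i^+$ to $i^-$ is a $k$-cycle of the original graph, and a given $k$-cycle survives with probability at least $k^{-k}$. It thus suffices to decide whether one of these $O(E)$ pairs is connected. Repeating each call $O(\log E)$ times handles randomized implementations.

*(a)* Split the pairs into $O(\sqrt E)$ groups of at most $\lceil\sqrt E\rceil$ pairs. Within a group, let $M_{ij}$ count the paths from $j^+$ to $i^-$. Take $\lambda=1/2$ and $\Lambda=E^k$.

We write down (2) without computing $M$. Give each vertex $\nu$ a variable $y_\nu\ge0$ and the equation $y_\nu=\sum_{\nu'\to\nu}y_{\nu'}$, adding $z_j$ on the right if $\nu$ is the source $j^+$ of the group. Then $(Mz)_i=y_{i^-}$, and we substitute this in (2). With $y$ and $v$ basic, the start is triangular and $S=O(E)$.

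On the plain path $y$ stays basic at zero, and the nonzeros of $\alpha$ and $r$ are unchanged. Lemma 3 therefore still applies, and the plain path has $Z=O(E)$. Run the implementation for its time bound $O(E^{3/2-\varepsilon})$. It outputs the plain path exactly when no pair of the group is connected. All groups together take time $\tilde O(E^{2-\varepsilon})$.

*(b)* Replace the incoming and the outgoing arcs of each vertex by balanced binary trees. This gives an acyclic graph with $O(E)$ vertices, degrees at most three, depth $D=O(k\log E)$ and the same connections between pairs. Attach dangling arcs until every vertex meets exactly four arcs. The arcs are the $d=O(E)$ coordinates. For pair $i$, identify $i$ with a dangling arc at $i^+$, and let $o(i)$ be a dangling arc at $i^-$.

The level of a vertex is the number of vertices on a longest path ending at it. Vertices of one level share no arc. Let $U_\ell$ act on the four arcs at each vertex of level $\ell$ by the orthogonal matrix $\frac12\mathbf 1\mathbf 1^\top-I$, the Grover coin of quantum walks. Let it fix all other coordinates.

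Expand $\mu_i=(U_D\cdots U_1)_{o(i),i}$ as a sum over sequences of arcs. An arc is acted on only at the levels of its ends. If the step at a vertex leaves the sequence on an incoming or dangling arc of that vertex, the sequence never moves again. It then contributes only if this arc is $o(i)$. Otherwise the sequence moves to an outgoing arc, with factor $1/2$, and waits for the level of that arc's head. Hence
$$\mu_i=\sum_{\text{paths }P\text{ from }i^+\text{ to }i^-}2^{-(\text{number of vertices of }P)} .$$
This is positive if pair $i$ is connected, and zero otherwise.

The LP (3) now has $m=O(kE\log E)$ rows with at most five nonzeros each, and Lemma 4 supplies its initial weights. The last pivot of exact DSE names a pair with the largest $\mu_i$. One graph search checks whether this pair is connected, and so whether any pair is. The total time is $\tilde O(E^{2-\varepsilon})$. ∎
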